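# A SHARP CONDITION FOR THE ASYMPTOTIC REGULARITY OF THE ISHIKAWA ITERATIVE METHOD IN NORMED SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Ishikawa process $x_{n+1}=\beta_nx_n+(1-\beta_n)T(\gamma_nx_n+(1-\gamma_n)Tx_n)$, with or without arbitrary anchor terms. We give an explicit condition on the parameters under which $\|x_n-Tx_n\|\to0$ for every nonexpansive self-mapping of a bounded convex set in every normed space. The condition is also necessary whenever $\limsup(1-\beta_n)\gamma_n<1$ or $\liminf\gamma_n>0$. No regularity of the parameters is assumed. We bound the worst-case residual from above and below, and obtain the Baillon–Bruck rate for the unanchored process with $\inf\gamma_n>0$. In Hilbert spaces a strictly weaker condition suffices for the unanchored process. For example, if $\beta_n$ stays away from $0$ and $1$ and $\gamma_n$ is nonincreasing, then $\sum\gamma_n=\infty$ suffices in Hilbert spaces, while the exact condition for all normed spaces is $n\gamma_n\to\infty$.

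*Mathematics subject classification:* 47H09, 47H10, 47J26, 60G50.

*Key words and phrases:* Nonexpansive mapping, Ishikawa iteration, asymptotic regularity, viscosity approximation, coupling.

## 1. Introduction and preliminaries

Throughout, $C$ is a nonempty convex subset of a real normed space and $T:C\to C$ is nonexpansive, that is, $\|Tx-Ty\|\le\|x-y\|$ on $C$. We write $F(T)$ for its fixed point set and $r(x)=\|x-Tx\|$ for the residual. A sequence $\{x_n\}$ is *asymptotically regular* if $r(x_n)\to0$. Most convergence proofs for fixed point iterations begin by establishing this property. All parameter sequences below lie in $[0,1]$.

For Mann's process [12],

$$x_{n+1}=\beta_nx_n+(1-\beta_n)Tx_n, \tag{1.1}$$

asymptotic regularity is well understood. Ishikawa [10] showed that it needs no geometric assumption on the space. Cominetti, Soto and Vaisman [5] proved the estimate

$$r(x_n)\le \operatorname{diam}C\Big/\sqrt{\pi\textstyle\sum_{k<n}\beta_k(1-\beta_k)}, \tag{1.2}$$

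conjectured by Baillon and Bruck [1], and its constant is optimal [3].

Much less is known about Ishikawa's two-step process [9],

$$z_n=\gamma_nx_n+(1-\gamma_n)Tx_n,\qquad x_{n+1}=\beta_nx_n+(1-\beta_n)Tz_n. \tag{1.3}$$

In uniformly convex spaces it was treated by Tan and Xu [18] and by Suzuki and Takahashi [17], under conditions that include $\liminf\gamma_n>0$; see [11] for rates. In general normed spaces, Deng [6] assumed $\sum(1-\gamma_n)<\infty$. Bravo, Cominetti and Pavez-Signé [4] obtained rates when $\gamma_n\to1$ and $\sum(1-\beta_n)(1-\gamma_n)<\infty$. Both of these results treat (1.3) as a small perturbation of (1.1).

To obtain strong convergence in a Hilbert space, Shang, Qin and Su [15] combined (1.3) with the method of Marino and Xu [13]:

$$\begin{cases}z_n=\gamma_nx_n+(1-\gamma_n)Tx_n,\\ y_n=\beta_nx_n+(1-\beta_n)Tz_n,\\ x_{n+1}=\alpha_n\lambda f(x_n)+(I-\alpha_nA)y_n.\end{cases} \tag{1.4}$$

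Here $f$ is a contraction and $A$ is strongly positive. Their hypotheses are

- (C1) $\alpha_n\to0$ and $\sum\alpha_n=\infty$;
- (C2) $0<\liminf\beta_n\le\limsup\beta_n<1$;
- (C3) $\gamma_n-\beta_n>a$ for some $a\in[0,1)$;
- (C4) $|\gamma_{n+1}-\gamma_n|\to0$.

The role of (C2)–(C4) is to yield asymptotic regularity through Suzuki's lemma [16]. That part of the argument uses no inner product. This raises the question of what the parameters really have to satisfy in an arbitrary normed space.

We answer it for the process

$$\begin{cases}z_n=\gamma_nx_n+(1-\gamma_n)Tx_n,\\ y_n=\beta_nx_n+(1-\beta_n)Tz_n,\\ x_{n+1}=\alpha_nu_n+(1-\alpha_n)y_n,\end{cases} \tag{1.5}$$

where $x_0$ and the *anchors* $u_n$ are arbitrary points of $C$. The choice $\alpha_n\equiv0$ gives (1.3). The choice $u_n=y_n+\lambda f(x_n)-Ay_n$ gives (1.4).

Put

$$t_k=1-\beta_k,\qquad q_k=t_k\gamma_k,\qquad s_k=q_k(1-q_k),\qquad v_k=s_k+4\beta_kt_k(1-\gamma_k). \tag{1.6}$$

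If $T$ were affine, $y_k$ would be the mean of $T^{\xi_k}x_k$, where $\xi_k$ takes the values $0,1,2$ with probabilities $\beta_k,\ q_k,\ t_k-q_k$. Then $v_k$ is the variance of $\xi_k$, and $s_k$ is the variance of its parity. Directly from (1.6),

$$\max\{s_k,\beta_kt_k\}\le v_k\le1,\qquad \gamma_kv_k\le5s_k,\qquad |v_k-4\beta_kt_k|\le3q_k. \tag{1.7}$$

For any sequence we write $v[j,n)=\sum_{j\le k<n}v_k$, and $v(I)$ for the sum over an interval $I$. To account for the initial point we set $\alpha_{-1}=1$ and $v_{-1}=0$. Let

$$g_n=v[m,n),\quad\text{where $m\ge0$ is the largest index with } s[m,n)\ge1,$$

and let $g_n=\infty$ if there is no such index. Note that $g_n\ge1$. Our condition is

$$\textbf{(W)}\qquad \lim_{n\to\infty}\ \sum\big\{\alpha_j:\ -1\le j<n,\ \ v[j,n)\le Mg_n\big\}=0\quad\text{for every }M>0.$$

For the process (1.3), condition (W) simply says that $g_n/v[0,n)\to0$.

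Our main result, Theorem 2.2, states that (W) makes (1.5) asymptotically regular on every bounded convex set. It also states that (W) is necessary for this if $\limsup q_n<1$ or $\liminf\gamma_n>0$. Either (C2) or $\limsup\gamma_n<1$ implies the first alternative. Remark 2.7 shows that the restriction cannot be dropped. When anchors are present, necessity refers to arbitrary $u_n$; we do not claim it for a constant anchor.

The condition reflects a nonlinear effect. A step with $\gamma_k=0$ is a Mann step for $T^2$, and it cannot increase the residual of an affine mapping. In a general normed space, a run of such steps can multiply the residual by a factor of the order of the square root of the accumulated variance. In a Hilbert space the factor is at most $5$ (Lemma 1.6). This leads to a weaker condition there (Theorem 2.3).

Several ideas are borrowed. Bounding residuals by the probability that two random walkers fail to meet goes back to [5]. Lemma 1.5(i) adapts the optimal transport construction of [3] and [2]; the metric in it is a bisimulation metric of the kind studied in [7]. The fair coins in Lemma 1.4 are the device behind Mineka's coupling [14]. To our knowledge, condition (W), its necessity, and the gap between normed and Hilbert spaces are new.

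Let $\rho_n$ be the supremum of $r(x_n)$ over all processes (1.5) with the given parameters, in all normed spaces, with $\operatorname{diam}C\le1$. Let all $\xi_k,\xi_k'$ be independent, with the law of level $k$ described above. The *walk over $[j,n)$ started at $d$* is

$$D_n=d,\qquad D_k=D_{k+1}+\xi_k-\xi_k'\quad(k=n-1,\dots,j).$$

It runs downwards in $k$. Its steps are symmetric, have size at most $2$, and have variance $2v_k$.

**LEMMA 1.1.** (Xu [19]). *Let $a_n\ge0$ and $a_{n+1}\le(1-\lambda_n)a_n+\lambda_nb_n$, where $\lambda_n\in[0,1]$, $\sum\lambda_n=\infty$ and $\limsup b_n\le0$. Then $a_n\to0$.*

**LEMMA 1.2.** *Let $\operatorname{diam}C\le1$, $0\le j\le n$ and $d\ge1$. Then*

$$\|x_n-T^dx_n\|\le2\alpha[j,n)+\mathbb P(\text{the walk over }[j,n)\text{ started at }d\text{ never visits }0).$$

*Proof.* Regard $x_j,\dots,x_n$, the points $y_k,z_k,u_k,Tx_k,Tz_k$ for $j\le k<n$, and $Tx_n,\dots,T^dx_n$ as distinct vertices, ordered as they are computed. Call $x_j$ and the $u_k$ *terminal*. A vertex $Ta$ is a *$T$-vertex* with child $a$. Every other vertex is an *averaging vertex*, with two children and the weights given by (1.5).

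A *descent* starts at a vertex at time $0$. From an averaging vertex it moves, in no time, to a child drawn according to the weights. From a $T$-vertex it moves to the child in one unit of time. It ends on reaching a terminal vertex. Let $p(a,b)$ be the probability that independent descents from $a$ and $b$ never visit the same vertex at the same time. We claim that

$$\|a-b\|\le p(a,b).$$

We use induction on the sum of the positions of $a$ and $b$, and may assume that they are different vertices.

Suppose that $a$ is averaging, and that $b$ is either earlier than $a$ or not averaging. The descent from $b$ cannot visit $a$ at time $0$. Hence $p(a,b)$ is the weighted mean of $p(c,b)$ over the children $c$ of $a$, and the claim follows from convexity of the norm. By symmetry, this covers all cases in which one of the vertices is averaging.

If $a=Ta'$ and $b=Tb'$, then $p(a,b)=p(a',b')$, and we use nonexpansiveness. In the remaining case one vertex is terminal and the other is not averaging, so $p(a,b)=1$. This proves the claim.

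A descent from $x_{k+1}$ ends at $u_k$ with probability $\alpha_k$. Otherwise it reaches $x_k$ after a time with the law of $\xi_k$. So the descents from $T^dx_n$ and $x_n$ meet if neither ends at an anchor and $D_k=0$ for some $k$. $\square$

**LEMMA 1.3.** *Consider a walk over an interval $I$ with $v(I)\ge1$, and a set $S\subset\mathbb Z$. Let $D^*$ be the position at the first visit to $S$, or the final position if there is no visit. For every real $a$,*

$$\mathbb P(\text{no visit to }S)\le3\,\mathbb E|D^*-a|\big/\sqrt{v(I)}.$$

*Proof.* Put $V=v(I)$ and $b=\mathbb E|D^*-a|$. Since $|D-a|$ is a submartingale, the claim is trivial if its initial value is at least $\sqrt V$.

Otherwise stop the walk also when $|D-a|\ge\sqrt V$, and let $N$ be the final value of $|D-a|$. Then $\mathbb EN\le b$ and $N\le\sqrt V+2\le3\sqrt V$. Hence $\mathbb P(N\ge\sqrt V)\le b/\sqrt V$.

If $N<\sqrt V$ and $S$ is not visited, the variances of the steps taken add up to $2V$. The expectation of this sum is at most $\mathbb EN^2\le3b\sqrt V$. So this event has probability at most $3b/(2\sqrt V)$. $\square$

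**LEMMA 1.4.** *Put $K=10^4$. Let $\sigma\ge1$ and $0\le j\le m\le n$, and suppose that*

$$s[m,n)\ge1,\qquad v[m,n)\le\sigma,\qquad v[j,m)\ge K\sigma,\qquad |d|\le\sqrt\sigma.$$

*Then the walk over $[j,n)$ started at $d$ visits $0$ with probability at least $1/4$.*

*Proof.* Let $\pi(i)$ be the probability that the walk over $[j,m)$ started at $i$ visits $0$. No step can jump over the set $S=\{-1,0\}$. Apply Lemma 1.3 with $a=-1$ if $i>0$, and with $a=0$ if $i<-1$. In both cases $D^*-a$ has constant sign, so $\mathbb E|D^*-a|\le|i|+1$. The path from $i$ visits $-1$ exactly when the same steps from $i+1$ visit $0$. Hence, for all $i$,

$$\pi(i)+\pi(i+1)\ge1-\frac{3(|i|+1)}{100\sqrt\sigma}.$$

Next,

$$\min\{\beta_k,q_k\}+\min\{q_k,t_k-q_k\}\ge\min\{q_k,1-q_k\}\ge s_k.$$

So $\xi_k$ gives mass at least $s_k/2$ to each of two consecutive integers. We may therefore generate $\xi_k$, with probability $s_k$, by tossing a fair coin between these two integers.

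With probability at least $1-e^{-1}$, some coin is tossed in $[m,n)$. On this event, given everything in $[m,n)$ except the outcome of the first coin, $D_m$ is uniform on a pair $\{i,i+1\}$ with $|i|\le|D_m|+1$. Since $\mathbb E|D_m|+2\le\sqrt{3\sigma}+2\le4\sqrt\sigma$, we obtain

$$\mathbb E\,\pi(D_m)\ge\tfrac12\big(1-e^{-1}-0.12\big)>\tfrac14.\qquad\square$$

**LEMMA 1.5.** *Fix the parameter sequences.*

(i) *There is a process (1.5) on the cube $[0,1]^{\mathbb N}\subset\ell^\infty$ with $r(x_n)=\rho_n$ for all $n$.*

(ii) *There is a pseudometric $\Delta$ on the set of labels $x_k,z_k$ which dominates the corresponding distances in every process (1.5) with $\operatorname{diam}C\le1$, and which has the following property. For each $\kappa\in(0,1]$ there are numbers $\Phi(k,l)\in[0,\kappa]$ with $\Phi(0,l)=\kappa$, $\Phi(n,n)\le\rho_n$ and*

$$\Phi(k+1,l)\ge\beta_k\Phi(k,l)+t_k\min\{\kappa,\Delta(z_k,x_l)\}, \tag{1.8}$$

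$$\min\{\kappa,\Delta(z_k,x_l)\}\ge\Phi(l,k)-\gamma_k\kappa. \tag{1.9}$$

*Proof.* Let $\Omega$ be the countable set of formal symbols $[x_0],[u_k],[Tx_k],[Tz_k]$. Run (1.5) with $x_0,u_k,Tx_k,Tz_k$ replaced by the Dirac masses at these symbols. Each label $a$ then defines a finitely supported probability measure $\mu_a$ on $\Omega$.

For a pseudometric $\Delta'\le1$ on the labels, let $\mathcal L(\Delta')$ consist of the functions $f:\Omega\to[0,1]$ with $|f([Ta])-f([Tb])|\le\Delta'(a,b)$ for all labels $a,b$. Put

$$(\Psi\Delta')(a,b)=\sup_{f\in\mathcal L(\Delta')}|\mu_a(f)-\mu_b(f)|.$$

The map $\Psi$ is monotone. So the supremum $\Delta$ of all $\Delta'$ with $\Delta'\le\Psi\Delta'$ satisfies $\Delta=\Psi\Delta$.

Take any process with $\operatorname{diam}C\le1$, and let $\Delta'(a,b)=\|a-b\|$. For a functional $\varphi$ of norm one, the values of $\varphi-\inf_C\varphi$ at the points named by $\Omega$ define an element of $\mathcal L(\Delta')$. By the Hahn–Banach theorem, $\Delta'\le\Psi\Delta'$, and hence $\Delta'\le\Delta$. The same functions give

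$$r(x_n)\le\sup_{f\in\mathcal L(\Delta)}|\mu_{x_n}(f)-f([Tx_n])|.$$

Conversely, choose a sequence $\{f_i\}$ dense in $\mathcal L(\Delta)$ for pointwise convergence. Identify a measure $\mu$ with the point $(\mu(f_i))_i$ of the cube. Then

$$\|\delta_{[Ta]}-\delta_{[Tb]}\|\le\Delta(a,b)=\|\mu_a-\mu_b\|.$$

So $\mu_a\mapsto\delta_{[Ta]}$ is well defined and nonexpansive. Extend each of its coordinates to a $1$-Lipschitz function from the cube to $[0,1]$. The resulting mapping generates the points $\mu_{x_n}$, and $r(\mu_{x_n})$ equals the supremum above. This proves (i).

For (ii), define $f_l\in\mathcal L(\Delta)$ by $f_l([Ta])=\min\{\kappa,\Delta(a,x_l)\}$ and $f_l=\kappa$ at the other symbols. Put $\Phi(k,l)=\mu_{x_k}(f_l)$. Since $f_n([Tx_n])=0$, we have $\Phi(n,n)\le\rho_n$.

The number $\Phi(k+1,l)$ is a convex combination of $\kappa$ and the right side of (1.8), which is at most $\kappa$. This gives (1.8). Finally,

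$$\Delta(z_k,x_l)\ge\mu_{x_l}(f_k)-\mu_{z_k}(f_k)\ge\Phi(l,k)-\gamma_k\kappa,$$

and the last expression is at most $\kappa$. This gives (1.9). $\square$

We shall use the elementary fact that $\|x-Ux\|$ does not increase when $x$ is replaced by $(1-t)x+tUx$, for $U$ nonexpansive and $t\in[0,1]$.

**LEMMA 1.6.** *Let $C$ lie in a Hilbert space. Let $W$ be a finite composition of mappings, each of which is $T$ or $R_t=(1-t)I+tT^2$ with $t\in[0,1]$. Then $r(Wx)\le5r(x)$ for all $x\in C$.*

*Proof.* Let $w_0=Tx,w_1,w_2,\dots$ be the successive images of $Tx$ under the factors of $W$. Write

$$w_{i+1}=(1-\tau_i)w_i+\tau_iT\zeta_i,$$

where $(\tau_i,\zeta_i)=(1,w_i)$ for a factor $T$, and $(\tau_i,\zeta_i)=(t,Tw_i)$ for a factor $R_t$.

Define probability measures by $\nu_0=\delta_x$ and $\nu_{i+1}=(1-\tau_i)\nu_i+\tau_i\delta_{\zeta_i}$. Let $\mathbb E_i$ denote the mean over $\zeta\sim\nu_i$, and put $\bar\zeta_i=\mathbb E_i\zeta$. Then $w_i=\mathbb E_iT\zeta$, so

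$$r(w_i)^2=\mathbb E_i\|T\zeta-Tw_i\|^2-\mathbb E_i\|T\zeta-w_i\|^2\le L_i,$$

where

$$L_i=\mathbb E_i\|\zeta-w_i\|^2-\mathbb E_i\|T\zeta-w_i\|^2=\mathbb E_i\big(\|\zeta\|^2-\|T\zeta\|^2\big)-2\langle\bar\zeta_i-w_i,w_i\rangle.$$

Expanding the last expression gives

$$L_{i+1}=(1-\tau_i)L_i+\tau_ir(\zeta_i)^2+2\tau_i(1-\tau_i)\big(\langle\bar\zeta_i-\zeta_i,w_i-T\zeta_i\rangle-\|w_i-T\zeta_i\|^2\big).$$

Put $a_i=\|\bar\zeta_i-Tw_i\|$, $b_i=\|w_i-T^2w_i\|$ and $c_i=\max\{a_i-b_i,0\}$. The $b_i$ are nonincreasing. Since $r(\zeta_i)^2\le r(w_i)^2\le L_i$, for both kinds of factor we have

$$L_{i+1}\le L_i+2b_0\tau_ic_i.$$

For both kinds we also have $a_{i+1}\le(1-\tau_i)a_i+\tau_ib_i$. Indeed, for $T$ we have $a_{i+1}=b_i$. For $R_t$ we have $\|\bar\zeta_{i+1}-Tw_i\|=(1-t)a_i$ and $\|Tw_{i+1}-Tw_i\|\le tb_i$. It follows that

$$c_{i+1}\le(1-\tau_i)c_i+b_i-b_{i+1}.$$

As $b_0\le a_0=\|x-T^2x\|\le2r(x)$, summation gives $\sum\tau_ic_i\le c_0+b_0=a_0$. Therefore $L_i\le r(x)^2+2a_0^2\le9r(x)^2$. Thus $r(WTx)\le3r(x)$, and

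$$r(Wx)\le r(WTx)+2\|Wx-WTx\|\le5r(x).\qquad\square$$

## 2. Main results

**THEOREM 2.1.** *There are absolute constants $C_0$ and $c_0\in(0,1/4]$ such that the following hold for all parameter sequences.*

(a) *Let $0\le j<n$ and $g\ge1$. If every interval $I\subset[j,n)$ with $v(I)\ge g$ has $s(I)\ge1$, then*

$$\rho_n\le C_0\sqrt{\frac{g}{v[j,n)}}+2\alpha[j,n). \tag{2.1}$$

(b) *Let $-1\le j\le m\le n$ and $m\ge0$. If $q[m,n)\le c_0$, then*

$$\rho_n\ge c_0\min\{1,\alpha[j,n)\}\sqrt{\frac{1+v[m,n)}{1+v[j,n)}}. \tag{2.2}$$

*Proof.* (a) We may assume $v[j,n)\ge1$. Run the walk over $[j,n)$ from $1$ and stop it at $0$. By Lemmas 1.2 and 1.3, it suffices to show that $\mathbb E|D^*|=O(\sqrt g)$.

An *episode* begins whenever $|D_k|=1$ and no episode is in progress. It consists of the shortest following block of steps with $v\ge g$, and then the shortest block with $v\ge2Kg$. It is cut short if the walk visits $0$ or reaches the index $j$.

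Suppose both blocks fit into $[j,n)$. Then Lemma 1.4 with $\sigma=2g$ shows that the episode ends at $0$ with conditional probability at least $1/4$. If they do not fit, the episode is the last one. So the expected number of episodes is at most $4$.

During an episode, the conditional expected increase of $|D|$ is at most $\sqrt{2(2K+3)g}$. Between episodes $|D|\ge2$, so the next step cannot reverse the sign, and $|D|$ has no drift. Hence

$$\mathbb E|D^*|\le1+4\sqrt{2(2K+3)g}.$$

(b) Put $a=\min\{1,\alpha[j,n)\}$, and assume $a>0$. The constant $c_0$ is decreased finitely many times below.

First we consider rotations. Let $C$ be the unit disc of $\mathbb C$ with the norm $|\cdot|/2$, and let $Tw=e^{i\theta}w$. Then $y_k=\varphi_kx_k$, where $\varphi_k=\mathbb Ee^{i\theta\xi_k}$. Take $x_0=1$, and let $u_k$ be a point of modulus one in the direction of $y_k$. Then $|x_{k+1}|=\alpha_k+(1-\alpha_k)|\varphi_k||x_k|$. With $\varphi_{-1}=1$, induction on $l$ gives, for $-1\le p\le l$ and $l\ge 0$,

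$$|x_l|\ge\Big(1-\prod_{p\le k<l}(1-\alpha_k)\Big)\prod_{p\le k<l}|\varphi_k|\ \ge\ \tfrac12\min\{1,\alpha[p,l)\}\prod_{p\le k<l}|\varphi_k|. \tag{2.3}$$

For $\theta=\pi$ we have $\varphi_k=1-2q_k$, so (2.3) gives $\rho_n\ge\frac14\min\{1,\alpha[m,n)\}$. This proves (2.2) if $\alpha[m,n)\ge a/2$. From now on we assume $\alpha[j,m)\ge a/2$.

Take

$$\theta=\theta_0\big/\sqrt{1+v[j,n)},$$

where $\theta_0\le1/10$ is an absolute constant fixed below. Since $|\varphi_k|\ge|\varphi_k|^2\ge1-\theta^2v_k$, (2.3) gives

$$|x_l|\ge a/8\qquad(m\le l\le n). \tag{2.4}$$

In particular $\rho_n\ge a\theta/32$. Put $h=4\sum_{m\le k<n}\beta_kt_k$. By (1.7), $|h-v[m,n)|\le1$. So (2.2) follows if $h<400$, and we assume $h\ge400$.

Next we use the mapping of Lemma 1.5, with

$$\kappa=a\theta\sqrt h/600.$$

By (1.8) and (1.9),

$$\Phi(k+1,l)\ge\beta_k\Phi(k,l)+t_k\Phi(l,k)-q_k\kappa. \tag{2.5}$$

Consider the Markov chain that starts at $(n,n)$. From $(k+1,l)$ it moves to $(k,l)$ with probability $\beta_k$, and to $(l,k)$ with probability $t_k$. We call the second move a *swap*. Stop the chain when its first coordinate equals $m$, at a state $(m,l^*)$.

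The two coordinates are counters that move downwards and sometimes exchange places. So every index $k\in[m,n)$ is used at least once and at most twice. By (2.5),

$$\rho_n\ge\Phi(n,n)\ge\mathbb E\,\Phi(m,l^*)-2\kappa\,q[m,n). \tag{2.6}$$

We claim that $\Lambda=t[m,l^*)$ is of order $\sqrt h$ with probability bounded below. Put

$$Y(k,l)=2t[0,k)-2t[0,l)-1.$$

Then $Y(k,l)=Y(k+1,l)-2t_k$ and $-Y(l,k)=Y(k+1,l)+2-2t_k$. Let $\epsilon$ be a sign that starts at $+1$ and changes at each swap. Along the chain, $\epsilon Y+1$ is a martingale starting at $0$. Its increments have size at most $2$ and conditional variance $4\beta_kt_k$. These variances add up to a number in $[h,2h]$.

Its final value $N$ therefore satisfies $h\le\mathbb EN^2\le2h$. Rosenthal's martingale inequality [8, Theorem 2.12] gives $\mathbb EN^4=O(h^2)$. By the inequalities of Paley–Zygmund and Chebyshev, there are absolute constants $c_1,K_1>0$ with

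$$\mathbb P\big(\sqrt h/2\le|N|\le K_1\sqrt h\big)\ge c_1.$$

Since $|Y(m,l^*)|=2\Lambda+1$, we have $|N|-2\le2\Lambda\le|N|$. As $\sqrt h\ge20$, it follows that with probability at least $c_1$,

$$\sqrt h/5\le\Lambda\le K_1\sqrt h. \tag{2.7}$$

We now fix $\theta_0=1/(10(K_1+1))$. Note that $\theta\sqrt h\le\theta_0$.

It remains to estimate $\Phi(m,l)$ for a value $l=l^*$ satisfying (2.7). Iterating (1.8) gives

$$\Phi(m,l)\ge\omega_{-1}\kappa+\sum_{0\le k<m}\omega_k\min\{\kappa,\Delta(z_k,x_l)\},$$

where $\omega_k=t_k\prod_{k<p<m}\beta_p$ and $\omega_{-1}=\prod_{0\le p<m}\beta_p$. These weights sum to $1$. The indices $k\ge0$ with $t[k+1,m)>1$ have total weight at most $e^{-1}$. For every other $k\ge0$ we have $\Lambda\le t[k,l)\le\Lambda+2$.

We bound $\Delta(z_k,x_l)$ for these $k$ by returning to the rotation. There

$$t_p\sin\theta\le\operatorname{Im}\varphi_p\le2\theta t_p,\qquad \operatorname{Re}\varphi_p\ge\cos2\theta,\qquad|\varphi_p|\le1.$$

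So $x_{p+1}$ is ahead of $x_p$ by an angle in $[\theta t_p/2,\,3\theta t_p]$. Also $z_k$ is ahead of $x_k$ by an angle in $[0,\theta]$. The angle from $z_k$ to $x_l$ therefore lies between

$$\theta(\Lambda/2-1)\ge\theta\sqrt h/20\qquad\text{and}\qquad3\theta(\Lambda+2)\le\pi/2.$$

By (2.4) and Lemma 1.5(ii),

$$\Delta(z_k,x_l)\ge\tfrac12|x_l-z_k|\ge\frac12\cdot\frac a8\cdot\frac2\pi\cdot\frac{\theta\sqrt h}{20}\ge\kappa.$$

Hence $\Phi(m,l)\ge\kappa/2$. If $c_0\le c_1/8$, then (2.6) gives $\rho_n\ge c_1\kappa/4$. Since $h\ge(1+v[m,n))/2$, this proves (2.2). $\square$

**THEOREM 2.2.** *Let $\{\alpha_n\},\{\beta_n\},\{\gamma_n\}$ be sequences in $[0,1]$.*

(a) *If (W) holds, then $\rho_n\to0$. Thus every process (1.5) on a bounded convex subset of a normed space is asymptotically regular.*

(b) *Suppose that $\limsup q_n<1$ or $\liminf\gamma_n>0$. If (W) fails, then there are a nonexpansive self-mapping $T$ of $[0,1]^{\mathbb N}\subset\ell^\infty$ and points $x_0,u_n$ of this cube for which $\limsup\|x_n-Tx_n\|>0$.*

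*Proof.* (a) The term $j=-1$ in (W) shows that $g_n=o(v[0,n))$. In particular $v[0,n)\to\infty$.

Fix $L\ge1$. For large $n$ we define indices $n=b_0>b_1>\cdots$ as follows. Given $b_i$, let $[m_i,b_i)$ be the interval defining $g_{b_i}$, and put

$$\sigma_i=\max\{g_{b_i},\ L(1+v[b_i,n))\}.$$

Let $b_{i+1}$ be the largest index with $v[b_{i+1},m_i)\ge K\sigma_i$. Put $G_i=\max_{l\le i}g_{b_l}$.

We claim that, for each fixed $i$, the index $b_{i+1}$ exists for all large $n$, and

$$1+v[b_{i+1},n)\le M_iG_i,\qquad b_{i+1}\to\infty,\qquad\alpha[b_{i+1},n)\to0, \tag{2.8}$$

where $M_i$ depends only on $i$ and $L$.

Assume this for the earlier indices. Then $\sigma_i=O(G_i)$. Also $G_i=o(v[0,n))$, because $b_l\to\infty$ for $l\le i$. So $b_{i+1}$ exists, and $v[b_{i+1},b_i)\le(K+2)\sigma_i$. This gives the first assertion in (2.8). It also shows that $v[0,b_{i+1})\to\infty$, which gives the second.

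For the third, choose $l\le i$ with $g_{b_l}=G_i$. Then $v[b_{i+1},b_l)\le M_ig_{b_l}$. Condition (W) at the index $b_l$ gives $\alpha[b_{i+1},b_l)\to0$, and $\alpha[b_l,n)\to0$ by induction. This proves (2.8).

Let $p_i$ be the probability that the walk over $[b_i,n)$ started at $1$ avoids $0$. By Chebyshev's inequality, $\mathbb P(|D_{b_i}|>\sqrt{\sigma_i})\le2/L$. So Lemma 1.4 gives

$$p_{i+1}\le\tfrac34p_i+2/L.$$

By Lemma 1.2 and (2.8), $\limsup_n\rho_n\le(3/4)^i+8/L$. Since $i$ and $L$ are arbitrary, $\rho_n\to0$.

(b) By Lemma 1.5(i), it suffices to show that $\rho_n\to0$ implies (W).

First we show that $\sum s_k=\infty$. Suppose not. If $\liminf\gamma_n>0$, then $\sum v_k<\infty$ by (1.7), and (2.2) with $j=-1$, $m=n$ bounds $\rho_n$ away from $0$. If $\limsup q_n<1$, choose $m$ with $\sum_{k\ge m}q_k\le c_0$. Then (2.2) with $j=-1$ gives $\rho_n\ge c_0(1+v[0,m))^{-1/2}$ for all $n\ge m$. Both cases contradict $\rho_n\to0$.

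So the interval $[m_n,n)$ defining $g_n$ exists for large $n$. Moreover $m_n\to\infty$ and $s[m_n,n)\le5/4$. Fix $M\ge1$, and let $j=j_n\le m_n$ be the least index $j\ge-1$ with $v[j,n)\le Mg_n$. We must show that $\alpha[j,n)\to0$.

If $\liminf\gamma_n>0$, then $g_n$ is bounded by (1.7). The assertion follows from (2.2) with $m=n$.

If $\limsup q_n<1$, then $q[m_n,n)$ is bounded. So $[m_n,n)$ splits into at most $P$ consecutive pieces, with $P$ independent of $n$, each of which is a singleton or has $q$-sum at most $c_0$. For a piece $[m',n')$, put $m''=m'$ if its $q$-sum is at most $c_0$, and $m''=n'$ otherwise. In both cases

$$q[m'',n')\le c_0,\qquad 1+v[m'',n')\ge v[m',n').$$

Apply (2.2) to the triple $(m',m'',n')$. It gives $\min\{1,\alpha[m',n')\}\le\sqrt2\rho_{n'}/c_0$. Hence $\alpha[m_n,n)\to0$.

Some piece has $v[m',n')\ge g_n/P$. For this piece, (2.2) applied to $(j,m'',n')$ gives

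$$\min\{1,\alpha[j,n')\}\le\sqrt{P(1+M)}\,\rho_{n'}/c_0\to0.$$

Therefore $\alpha[j,n)\le\alpha[j,n')+\alpha[m_n,n)\to0$. $\square$

**THEOREM 2.3.** *Let $C$ be a closed convex subset of a Hilbert space, let $F(T)\ne\emptyset$, and let $\{x_n\}$ be generated by (1.3). If*

$$\sum_nq_n(1-q_n)=\infty,\qquad\text{where }q_n=(1-\beta_n)\gamma_n,$$

*then $\{x_n\}$ is asymptotically regular and converges weakly to a point of $F(T)$. If the series converges, both conclusions fail for $T=-I$ on $[-1,1]$, provided the process is started at a nonzero point after the last index with $q_n=1/2$.*

*Proof.* Let $p\in F(T)$ and $r_k=r(x_k)$. We have $\|x_k-Tz_k\|\ge r_k-\|x_k-z_k\|=\gamma_kr_k$. Applying the identity for the squared norm of a convex combination twice, we get

$$\|x_{k+1}-p\|^2\le\|x_k-p\|^2-\big(t_k\gamma_k(1-\gamma_k)+\beta_kt_k\gamma_k^2\big)r_k^2=\|x_k-p\|^2-s_kr_k^2.$$

Hence $\sum s_kr_k^2<\infty$ and $\liminf r_k=0$.

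Next,

$$\|x_{k+1}-R_{t_k}x_k\|\le q_kr_k,\qquad\|x_{k+1}-Tx_k\|\le(1-q_k)r_k.$$

Let $W_k=R_{t_k}$ if $q_k\le1/2$, and $W_k=T$ otherwise. Then $\|x_{k+1}-W_kx_k\|\le2s_kr_k$. The $W_k$ are nonexpansive, so Lemma 1.6 applied to $W_{n-1}\cdots W_m$ gives

$$r_n\le5r_m+4\sum_{m\le k<n}s_kr_k\qquad(m\le n).$$

Given $\eta>0$ and a large $n$, let $m\le n$ be the last index with $r_m\le\eta$. Then $m\to\infty$ as $n\to\infty$, and

$$r_n\le6\eta+\frac4\eta\sum_{k>m}s_kr_k^2.$$

Thus $r_n\to0$. By the demiclosedness principle, every weak cluster point of $\{x_n\}$ lies in $F(T)$. Since $\|x_n-p\|$ converges for each $p\in F(T)$, Opial's lemma gives weak convergence.

For $T=-I$ we have $x_{k+1}^2=(1-4s_k)x_k^2$, which proves the last assertion. $\square$

We now draw some consequences. The first extends (1.2), up to the constant, to Ishikawa's process.

**COROLLARY 2.4.** *Let $\alpha_n\equiv0$ and $\gamma_n\ge\gamma_*>0$ for all $n$. Then*

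$$\frac{c_0}{\sqrt{1+v[0,n)}}\le\rho_n\le\frac{\sqrt5\,C_0}{\sqrt{\gamma_*\,v[0,n)}}\le\frac{\sqrt5\,C_0}{\sqrt{\gamma_*\sum_{k<n}\beta_k(1-\beta_k)}}.$$

*Proof.* Use (1.7), apply (2.1) with $j=0$ and $g=5/\gamma_*$, and apply (2.2) with $j=-1$ and $m=n$. $\square$

**COROLLARY 2.5.** *Let $\alpha_n\equiv0$, let $\beta_n$ lie in a compact subinterval of $(0,1)$, and let $\gamma_n>0$ be nonincreasing.*

(i) *The process (1.3) is asymptotically regular on all bounded convex sets of all normed spaces if and only if $n\gamma_n\to\infty$.*

(ii) *If $\gamma_{\lfloor n/2\rfloor}/\gamma_n$ is bounded, then $\rho_n$ has the exact order $\min\{1,(n\gamma_n)^{-1/2}\}$.*

(iii) *The weaker condition $\sum\gamma_n=\infty$ suffices for asymptotic regularity if $C$ lies in a Hilbert space, is closed, and $F(T)\ne\emptyset$. It also suffices in every normed space if $C$ is bounded and $T$ is affine.*

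*In particular, $\beta_n=1/2$ and $\gamma_n=1/(n+1)$ work in the cases of (iii), but fail for some nonexpansive self-mapping of $[0,1]^{\mathbb N}$.*

*Proof.* Here $v_k$ is comparable to $1$, both $s_k$ and $q_k$ are comparable to $\gamma_k$, and $\limsup q_k<1$. Taking $j=0$ and $g$ a large multiple of $1/\gamma_n$ in (2.1), we get $\rho_n=O((n\gamma_n)^{-1/2})$.

Conversely, asymptotic regularity in all normed spaces implies (W), by Theorem 2.2(b). So the interval defining $g_{2n}$ has length $o(n)$. It lies in $[n,2n)$ for large $n$, and its $s$-sum is at least $1$. Hence $n\gamma_n\to\infty$. This proves (i).

For the lower bound in (ii), use (2.2) with $j=-1$ and $n-m=\lfloor c\min\{n,1/\gamma_n\}\rfloor$, where $c>0$ is small.

The Hilbert space part of (iii) follows from Theorem 2.3. If $T$ is affine, then $x_n=\mathbb E\,T^Zx_0$ with $Z=\xi_0+\dots+\xi_{n-1}$. So $r(x_n)$ is at most $\operatorname{diam}C$ times the total variation distance between the laws of $Z$ and $Z+1$. Generate the $\xi_k$ as in Lemma 1.4. The number of coins tends to infinity in probability. Given all else, $Z$ is a translate of a symmetric binomial variable with that many trials. Hence the distance tends to $0$. $\square$

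In part (i) below we take $T$ and $f$ on the whole space, because the last line of (1.4) need not preserve a smaller set.

**COROLLARY 2.6.** *Assume (W) and $\sum\alpha_n=\infty$. Let $T$ have a fixed point, and let $f$ be a contraction with constant $\nu\in(0,1)$.*

(i) *Let $T,f$ be self-mappings of a Hilbert space. Let $A$ be bounded and self-adjoint with $\langle Ax,x\rangle\ge\bar\gamma\|x\|^2$, and let $0<\lambda<\bar\gamma/\nu$. Then (1.4) converges strongly to the unique $p\in F(T)$ with $\langle Ap-\lambda f(p),x-p\rangle\ge0$ for all $x\in F(T)$.*

(ii) *Let $T,f$ be self-mappings of a closed convex subset of a uniformly smooth Banach space. Then (1.5) with $u_n=f(x_n)$ converges strongly to a point of $F(T)$.*

*Condition (W) holds whenever $\alpha_n\to0$ and $\liminf_n s[n,n+\ell)>0$ for some $\ell$. In particular it follows from (C1)–(C3), without (C4).*

*Proof.* Condition (W) implies $\alpha_n\to0$, since $v_{n-1}\le1\le g_n$. Also $\|y_n-p\|\le\|x_n-p\|$ for every $p\in F(T)$.

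(i) Put $w=\lambda f(p)-Ap$ and $\delta=\bar\gamma-\lambda\nu$. For large $n$ we have $\|I-\alpha_nA\|\le1-\alpha_n\bar\gamma$, and hence

$$\|x_{n+1}-p-\alpha_nw\|\le(1-\delta\alpha_n)\|x_n-p\|. \tag{2.9}$$

So $\{x_n\}$ is bounded, and so are the anchors $u_n=y_n+\lambda f(x_n)-Ay_n$. A large ball about $p$ contains all these points and is invariant under $T$. Theorem 2.2(a) gives $r(x_n)\to0$. By demiclosedness, $\limsup\langle w,x_n-p\rangle\le0$. From (2.9),

$$\|x_{n+1}-p\|^2\le(1-\delta\alpha_n)\|x_n-p\|^2+2\alpha_n\langle w,x_{n+1}-p\rangle,$$

and Lemma 1.1 applies.

(ii) By [20, Theorem 4.1], the solutions of $w_\tau=\tau f(w_\tau)+(1-\tau)Tw_\tau$ converge strongly, as $\tau\to0$, to some $p\in F(T)$. Inequality (2.9) holds with $w=f(p)-p$ and $\delta=1-\nu$. As in (i), the sequence is bounded and $r(x_n)\to0$.

Let $J$ be the normalized duality mapping. Since $I-T$ is accretive,

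$$\langle f(w_\tau)-w_\tau,J(x_n-w_\tau)\rangle\le\frac{1-\tau}{\tau}\,r(x_n)\|x_n-w_\tau\|.$$

Let $n\to\infty$ and then $\tau\to0$. As $J$ is uniformly continuous on bounded sets, we get $\limsup\langle w,J(x_n-p)\rangle\le0$. We conclude as in (i), using $\|x+y\|^2\le\|x\|^2+2\langle y,J(x+y)\rangle$.

For the last assertion, $g_n$ is bounded for large $n$ and $v_k\ge s_k$. So the sum in (W) runs over a bounded number of the most recent indices. Finally, (C2) and (C3) imply $\liminf s_n>0$. $\square$

**REMARK 2.7.** The hypothesis of Theorem 2.2(b) cannot be dropped. Let $\alpha_n\equiv0$. The pairs $(\beta,\gamma)=(0,1)$, $(1/2,0)$ and $(1/2,1)$ give the steps $T$, $R_{1/2}$ and $(I+T)/2$. Put $U=R_{1/2}\circ T$. For $i=1,2,\dots$, apply $U$ exactly $2^i$ times, reaching a point $w_i$, and then apply $(I+T)/2$ once. At $w_i$ we have $g_n\ge2^i\ge v[0,n)/3$, so (W) fails. We show that the process is nevertheless asymptotically regular when $\operatorname{diam}C\le1$.

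Put $r_2(x)=\|x-T^2x\|$. Then $\|Ux-Tx\|\le r_2(x)/2$. Neither $r_2(x)$ nor $\|x-Ux\|$ increases under $U$. Within a block the walk has steps $0,\pm2$, so Lemmas 1.2 and 1.3 with $d=2$ give $r_2(w_i)\le6\cdot2^{-i/2}$.

Let $x'=(w_i+Tw_i)/2$. Comparing $Ux'$ with $Uw_i$ and with $UTw_i$ gives

$$\|Ux'-Tw_i\|\le\tfrac12r(w_i)+\tfrac12r_2(w_i),\qquad\|Ux'-w_i\|\le\tfrac12r(w_i)+\tfrac32r_2(w_i).$$

Hence $\|x'-Ux'\|\le\frac12r(w_i)+r_2(w_i)$, and

$$r(w_{i+1})\le\tfrac12r(w_i)+r_2(w_i)+\tfrac12r_2(w_{i+1}).$$

So $r(w_i)\to0$. Between $w_i$ and $w_{i+1}$, the residual is at most $\|x'-Ux'\|+\frac12r_2(x')\le\frac32r(w_i)+r_2(w_i)$, which also tends to $0$.

We know no explicit necessary and sufficient condition for sequences with both $\limsup q_n=1$ and $\liminf\gamma_n=0$.
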